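# A polynomial versus exponential time dichotomy for limiting composite relaxations of multilinear functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Tawarmalani showed that the composite relaxation with infinitely many estimators is given by an optimal transport problem. They solved this problem by an integral formula when the outer-function is supermodular after switching. We show that, for multilinear outer-functions, no other case is tractable at high precision. Fix such a function with rational coefficients, and represent each inner-function by a planar convex set described by quadratic inequalities. We ask for the value of the limiting relaxation at a rational point to within $2^{-b}$, where $b$ counts towards the input size. If the outer-function is supermodular after switching, this takes polynomial time. Otherwise the problem is EXP-hard, so it has no polynomial-time algorithm, unconditionally. In both cases the concave envelope, which the relaxation overestimates, can be evaluated in polynomial time. The lower bound extends to every rational polynomial whose Hessian has an unbalanced sign pattern at an interior point. It rests on the EXP-hardness, at the same precision, of optimal transport with three identical piecewise uniform marginals on the line and cost $(t_1+t_2+t_3)^2$.

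*Key words:* Composite relaxations; Supermodularity; Multi-marginal optimal transport; Signed graphs; Exponential time

## 1. Introduction

Global solvers for mixed-integer nonlinear programs need convex relaxations of composite functions $\phi\circ f$. The factorable technique [13] relaxes the outer-function $\phi$ using only bounds on the inner-functions. The composite relaxations of He and Tawarmalani [11] also use estimators of the inner-functions, and they tighten as estimators are added. In [12], these authors identified the limit of this process. The estimators of each inner-function determine a probability distribution, and the limiting relaxation is the largest expectation of $\phi$ over all couplings of these distributions. If $\phi$ is supermodular, possibly after switching some arguments, the limit is an explicit one-dimensional integral.

Here, we ask how far that formula can be extended. The first case it misses is the underestimation of a product of three functions. Related work treats further functions over the hypercube [18] and gives other relaxations that converge to the convex hull of a product [19]. The NP-hardness noted in [12] does not answer our question, because it requires the number of inner-functions to grow. For a fixed multilinear outer-function, the relaxation with $n$ estimators is a linear program of size polynomial in $n$.

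We prove three results, all for a fixed outer-function and an accuracy $2^{-b}$ with $b$ counted in the input size. First, minimizing $\mathbb E(t_1+t_2+t_3)^2$ over couplings of three copies of a piecewise uniform distribution is EXP-hard (Theorem 1). Second, this hardness transfers to the limiting relaxation of every rational polynomial whose mixed second derivatives form an unbalanced signed graph at an interior point (Theorem 2). Univariate concave inner-functions suffice. Third, for multilinear outer-functions and inner-functions described by quadratic inequalities in the plane, we obtain a complete classification (Theorem 3). The limiting relaxation can be evaluated in polynomial time exactly when the formula of [12] applies. In every other case, it is provably harder to evaluate than the concave envelope that it overestimates.

The closest hardness results that we know concern optimal transport. Altschuler and Boix-Adserà [1] prove NP-hardness when the number of marginals grows. Taşkesen et al. [16] prove #P-hardness when the dimension grows. The existence of a coupling with constant sum is known as complete mixability [17], and Haus [10] proves NP-hardness for a matrix version in which mass cannot be split. Theorem 1 uses only three explicitly listed marginals on the line. It excludes polynomial time without any complexity assumption.

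The proof uses several known devices. Error control by low-degree curves comes from the refereed games of Feige and Kilian [4], and degree reduction comes from Shen [14]. We also use the digit encoding from subset-sum reductions [7], the progression-free set of [3], the mixability of three uniform distributions [5], and the switching components of tomography [6]. Our contribution is to encode an exponentially large, error-tolerant linear system with polynomially many intervals, and to embed it in every unbalanced outer-function.

**Notation:** A measure is *piecewise uniform* if it is a finite sum of point masses and uniform measures on segments, with rational data written in binary. We write $\ell\Lambda$ for the image of a measure $\Lambda$ under a map $\ell$, and let $H=\{t\in\mathbb R^3\mid t_1+t_2+t_3=0\}$. EXP is the class of languages decidable in deterministic time $2^{\mathrm{poly}}$. A signed graph is *balanced* if every cycle has an even number of negative edges. *Switching* an argument replaces $f_i$ by $1-f_i$.

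## 2. Problem setup and marginal distributions

### 2.1. The limiting relaxation

Fix a polynomial $\phi:[0,1]^d\to\mathbb R$ with rational coefficients. An *instance* consists of:

- nonempty compact convex sets $W_1,\dots,W_d\subseteq\mathbb R\times[0,1]$, each given as a Boolean combination of rational inequalities of degree at most two;
- rational points $w_i\in W_i$;
- a positive integer $b$.

The set $W_i$ outer-approximates the graph of the $i$th inner-function in the variables $(x_i,f_i)$. The *size* $L$ of the instance is $b$ plus the encoding length of the sets and points. To *evaluate* a quantity means to output a rational number within $2^{-b}$ of it.

The strongest convex underestimator with bound $a$ is the convex envelope of $\min\{f_i,a\}$ over $W_i$. Its value at $w_i$ is
$$s_i(a)=\min\big\{\mathbb E\min\{Y,a\}\ \big|\ (X,Y)\in W_i\text{ a.s.},\ \mathbb E(X,Y)=w_i\big\}.\tag{1}$$
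By Remark 3 and Proposition 7 in [12], there is a unique distribution $F_i$ on $[0,1]$ such that $s_i(a)=\mathbb E\min\{A_i,a\}$ for $A_i\sim F_i$. We call $F_i$ the *marginal* of $(W_i,w_i)$. The value of the limiting relaxation is
$$\Phi=\max\big\{\mathbb E\,\phi(A_1,\dots,A_d)\ \big|\ A_i\sim F_i,\ i=1,\dots,d\big\}.\tag{2}$$

When $\phi$ is convex in each argument, (2) is the bound given by Theorem 7 in [12]. That theorem also admits marginals smaller than $F_i$ in the convex order, but these give no larger value. Indeed, by [15] they can be carried to $F_i$ by martingale kernels, and applying the kernels independently cannot decrease $\mathbb E\phi$.

### 2.2. Upper bounds

**Lemma 1.** *Fix a constant $c$ and a first-order formula over the ordered field of reals that may refer to the sets $W_i$ and points $w_i$. Suppose that, for every instance, the formula defines a function $g:(0,1)\to[-c,c]$. Then $\int_0^1g$ can be evaluated in polynomial time.*

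*Proof.* See Appendix A. □

**Proposition 1.**

1. *The concave envelope of $\phi(f_1,\dots,f_d)$ over $\prod_iW_i$ can be evaluated at $(w_1,\dots,w_d)$ in polynomial time.*
2. *$\Phi$ can be evaluated in time $2^{O(b)}\mathrm{poly}(L)$.*
3. *If $\phi$ is supermodular on $[0,1]^d$ after switching some arguments, then $\Phi$ can be evaluated in polynomial time.*

*Proof.* First-order sentences over the reals with bounded degree and a fixed number of variables can be decided in polynomial time [2]. By Carathéodory's theorem, the hypograph of the envelope is defined by such a formula. Bisection gives the first claim.

The function $s_i$ is definable in the same way. So is the quantile $F_i^{-1}(\lambda)$ for $0<\lambda<1$, because it is the least maximizer of $s_i(a)-(1-\lambda)a$.

Divide $(0,1)$ into $n$ equal intervals. On each, replace $F_i^{-1}$ by a $1/n$-approximation of its midpoint value. By monotonicity, the $L^1$ error is at most $2/n$. Since $\phi$ is Lipschitz, (2) changes by $O(1/n)$, and it becomes a linear program with $n^d$ variables. Taking $n=O(2^b)$ gives the second claim.

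Under the last hypothesis, Corollary 8 in [12] gives
$$\Phi=\int_0^1\phi\big(F_1^{-1}(\lambda_1),\dots,F_d^{-1}(\lambda_d)\big)\,d\lambda,$$
where $\lambda_i=1-\lambda$ for switched arguments and $\lambda_i=\lambda$ otherwise. Lemma 1 applies. □

### 2.3. Realizing a prescribed marginal

**Lemma 2.** *Let $\nu$ be a piecewise uniform probability measure on $[0,1]$. Suppose that the endpoints $a^L<a^U$ of its support are isolated atoms of equal mass $\delta$. One can compute in polynomial time a pair $(W,w)$ with marginal $\nu$, where $W$ is the convex hull of the graph of a concave increasing function.*

*Proof.* Let $A\sim\nu$, $U(a)=\mathbb E(A-a)^+$ and $D(a)=\mathbb E(a-A)^+$. For $f\in[a^L,a^U]$, define the convex function
$$h(f)=\sup_{a^L<a<a^U}\left\{\frac{(f-a)^+}{U(a)}+\frac{(a-f)^+}{D(a)}\right\}.$$
At most one summand is nonzero. Since $U(a)\ge\delta(a^U-a)$ and $D(a)\ge\delta(a-a^L)$, we have $h\le1/\delta$. Put
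$$W=\{(x,f)\mid a^L\le f\le a^U,\ h(f)\le x\le1/\delta\},\qquad w=(2,\mathbb EA).$$

Fix $a\in(a^L,a^U)$. If $(X,Y)\in W$ has mean $w$, then
$$\frac{\mathbb E(Y-a)^+}{U(a)}+\frac{\mathbb E(a-Y)^+}{D(a)}\le\mathbb EX=2.$$
Since $\mathbb EY=\mathbb EA$, the two numerators differ from their denominators by the same amount. Hence $\mathbb E(Y-a)^+\le U(a)$.

To attain equality, consider the events $\{A>a\}$ and $\{A\le a\}$. On each, let $Y$ be the conditional mean of $A$, and let $X=1/p$, where $p\ge\delta$ is the probability of the event. Jensen's inequality gives $h(Y)\le1/p$. Thus $(X,Y)\in W$, its mean is $w$, and $\mathbb E(Y-a)^+=U(a)$. It follows that $w\in W$ and that (1) equals $\mathbb EA-U(a)=\mathbb E\min\{A,a\}$. For other values of $a$, this equality is immediate.

The condition $h(f)\le x$ says that $xU(a)-f+a$ and $xD(a)+f-a$ are nonnegative for all $a\in[a^L,a^U]$. These functions are piecewise quadratic in $a$, with coefficients affine in $(x,f)$. A quadratic is nonnegative on an interval exactly when it is nonnegative at both ends and, if its derivative goes from negative to positive there, its discriminant is nonpositive. This describes $W$ in the required form.

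Finally, choose a rational $\theta\in(0,a^U-a^L)$ such that no other mass lies within distance $\theta$ of either end atom. Then $D(a)=\delta(a-a^L)$ on $[a^L,a^L+\theta]$, so $(a-f)^+/D(a)$ is nondecreasing in $a$ there. The symmetric statement holds at $a^U$. Consequently $h$ is Lipschitz with constant $1/(\delta\theta)$, and $h(a^L)=h(a^U)=1/\delta$.

The shear $x\mapsto x+2f/(\delta\theta)$ preserves (1). It maps $W$ to the convex hull of the graph of the inverse of the increasing convex function $h(f)+2f/(\delta\theta)$. □

## 3. On three marginals

Throughout this section, fix a language $\mathcal L$ in EXP. An input word is *accepted* if it lies in $\mathcal L$ and *rejected* otherwise. Polynomial bounds refer to its length.

### 3.1. A linear system that tolerates errors

A *slot system* consists of integers $E$ and $S$, a set $V\subseteq\{0,\dots,S-1\}$, and a map
$$\sigma:\{0,\dots,E-1\}\times\{1,2,3\}\to V\cup\{*\}.$$
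Both $V$ and $\sigma$ are given by Boolean circuits. A pair $(e,r)$ is a *slot*, and it is *spare* if $\sigma(e,r)=*$. The equations of the system are
$$\sum_{(e,r):\ \sigma(e,r)=v}y_e=1\qquad\text{for }v\in V.\tag{3}$$

In the usual linear encoding of a computation, errors can double at each step. After exponentially many steps, only a doubly exponentially small gap remains. We avoid this loss by adapting the protocol of [4].

**Lemma 3.** *From the input word, one can compute in polynomial time a slot system and a rational $\eta_0\in(0,1)$ with the following properties. If the word is accepted, (3) has a 0–1 solution. If it is rejected, every $y\ge0$ violates some equation by at least $\eta_0$.*

*Proof.* Simulate a machine for $\mathcal L$ by a nearest-neighbor cellular automaton with alphabet $\Sigma$ on a cyclic tape of $2^n$ cells, where $n$ is polynomial. Initially only polynomially many cells are nonblank. After $2^n$ steps, cell $0$ holds the symbol $\mathrm{acc}$ exactly when the word is accepted.

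Let $T=(n+1)2^n$, $r=2n+3$ and $\Delta=3|\Sigma|nr$. Take a field $\mathbb F$ of characteristic two and order $q\ge2T\Delta$, with $\log q$ polynomial. It can be constructed from the irreducible polynomials $X^{2\cdot3^j}+X^{3^j}+1$. Embed $\Sigma$ in $\mathbb F$, sending the blank to zero, and index the cells by $\{0,1\}^n$.

We define polynomials $P_0,\dots,P_T$ in $n$ variables. Let $P_0$ be the multilinear extension of the initial configuration. It can be evaluated in polynomial time. If $P$ is the multilinear extension of a configuration, the contents of the right neighbors have the extension
$$P^+(z)=\sum_{j=1}^n z_1\cdots z_{j-1}(1-z_j)\,P(0,\dots,0,1,z_{j+1},\dots,z_n)+z_1\cdots z_n\,P(0,\dots,0).$$
A symmetric formula gives $P^-$ for the left neighbors.

The polynomial following $P$ is $\Psi(P^-,P,P^+)$, where $\Psi$ interpolates the local rule and has degree less than $|\Sigma|$ in each argument. The next $n$ polynomials are obtained by applying, for $j=1,\dots,n$, the operation
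$$P\mapsto(1-z_j)P|_{z_j=0}+z_jP|_{z_j=1}.$$
The last of them is the multilinear extension of the next configuration. Thus every $P_t$ has degree at most $3|\Sigma|n$, and $P_T(0)=\mathrm{acc}$ exactly when the word is accepted.

For $t\ge1$ and $z\in\mathbb F^n$, the value $P_t(z)$ is a function $G_{t,z}$ of the values of $P_{t-1}$ at $r$ points, repeated if necessary. The points and the values of $G_{t,z}$ are computable in polynomial time. Fix distinct $u_1,\dots,u_r\in\mathbb F$. Let $\Gamma_{t,z}:\mathbb F\to\mathbb F^n$ be the curve of degree less than $r$ that visits these points at $u_1,\dots,u_r$.

Introduce unknowns $x_{t,z,a}$ and $x'_{t,z,h}$ in $[0,1]$. Here $a\in\mathbb F$, and $h$ ranges over the univariate polynomials over $\mathbb F$ of degree at most $\Delta$. Impose
$$x_{0,z,a}=0\quad\text{for }a\ne P_0(z),\qquad x_{T,0,\mathrm{acc}}=1,\tag{4}$$
and, for $t\ge1$ and all $z,a,u$,
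$$\sum_{h:\ G_{t,z}(h(u_1),\dots,h(u_r))=a}x'_{t,z,h}=x_{t,z,a},\qquad \sum_{h:\ h(u)=a}x'_{t,z,h}=x_{t-1,\Gamma_{t,z}(u),a}.\tag{5}$$
If the word is accepted, the indicators of $a=P_t(z)$ and of $h=P_{t-1}\circ\Gamma_{t,z}$ solve (4) and (5).

Now suppose that each equation holds to within $\eta$. Let
$$e_t=\max_z\sum_{a\ne P_t(z)}x_{t,z,a}.$$
Fix $t\ge1$ and $z$. Write $h^*=P_{t-1}\circ\Gamma_{t,z}$ and $Y=\sum_{h\ne h^*}x'_{t,z,h}$. Summing the first equation of (5) over $a\ne P_t(z)$ gives
$$\sum_{a\ne P_t(z)}x_{t,z,a}\le Y+q\eta.$$
Each $h\ne h^*$ differs from $h^*$ at no fewer than $q-\Delta$ points. Summing the second equation over all $u$ and all $a\ne h^*(u)$ therefore gives $(q-\Delta)Y\le qe_{t-1}+q^2\eta$. Hence
$$e_t\le(1-\Delta/q)^{-1}(e_{t-1}+2q\eta).$$
Since $e_0\le q\eta$ and $(1-\Delta/q)^T\ge1/2$, we obtain $e_T\le6Tq\eta$. For a rejected word, (4) gives $e_T\ge1-\eta$, so $\eta\ge1/(7Tq)$.

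It remains to reach the form (3). Each equation in (4) and (5) says that a sum of literals equals one, where a *literal* is an unknown or one minus an unknown. Name the equations by integers $i\le I$ and the unknowns by integers $j\le J$, using polynomially many bits. Some names may be unused. For all $(i,j)$, introduce copies $y^+_{ij},y^-_{ij}$ of the two literals of unknown $j$, and require
$$y^+_{ij}+y^-_{ij}=1,\qquad y^-_{ij}+y^+_{i+1,j}=1\quad(i<I).$$
Write equation $i$ using the copies with first index $i$. Each copy occurs in at most three equations, which can be found in polynomial time. This gives a slot system, and 0–1 solutions carry over.

Suppose that $y\ge0$ satisfies the new equations to within $\eta$. Give unknown $j$ the value $\min\{1,y^+_{1j}\}$. Every copy is within $2I\eta$ of its literal, so (4) and (5) hold to within $3IJ\eta$. We may take $\eta_0=1/(21IJTq)$. □

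By adding an unknown and enlarging $S$, we assume from now on that all three slots of $e=0$ are spare, and that $S\ge3E$ is a power of two.

### 3.2. Encoding slots by signed sums

Let $\tau(e)$ be the integer whose ternary digits are the binary digits of $e$. Choose an integer $\Theta>6\max_e\tau(e)$ of polynomial length, and set $K=12\Theta$. Define
$$k_{e,1}=2(\Theta+\tau(e)),\qquad k_{e,2}=2(3\Theta+\tau(e)),\qquad k_{e,3}=-2(4\Theta+2\tau(e)).$$
The numbers $\pm k_{e,r}$ are distinct even integers in $[-K,K]$. We call them *ports*. They have the following property:

> **(P)** If three ports have a sum of absolute value at most one, then up to order they are $\pm(k_{e,1},k_{e,2},k_{e,3})$ for some $e$.

Indeed, the sum is zero by parity, and the multiples of $\Theta$ must cancel. The only zero-sum triples from $\{\pm1,\pm3,\pm4\}$ are $\pm(1,3,-4)$. What remains is an equation $\tau(e)+\tau(e')=2\tau(e'')$. It involves no carries, and so forces $e=e'=e''$.

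For $0\le s<S$, call the pair $(2s+1,k_{e,r})$ *admissible* if $\sigma(e,r)=s$, or if $(e,r)$ is spare and $s\notin V$. Given integers $\omega_1,\dots,\omega_m$, a *path* is a sequence with
$$p_0=0,\qquad p_j=p_{j-1}\pm\omega_j,\qquad |p_m|\le K.$$

**Lemma 4.** *One can compute in polynomial time integers $\omega_1,\dots,\omega_m$, an index $0<j_0<m$ and an integer $Q>0$ such that:*

1. *every path has $p_{j_0}=cQ$ for an odd integer $c$ with $|c|<2S$;*
2. *a path with $p_{j_0}=cQ$ and $p_m=k$ exists if and only if $(c,k)$ or $(-c,-k)$ is admissible.*

*Proof.* Consider a circuit that reads $(s,e,r)$, checks admissibility, and outputs $2s+1$ and $k_{e,r}/2$. A gate $\xi_3=\mathrm{NAND}(\xi_1,\xi_2)$ is expressed by $\xi_1+\xi_2+2\xi_3-\xi_4=2$, where $\xi_4$ is an extra binary variable. We thus obtain integer affine forms $c(\xi),k(\xi),R_1(\xi),\dots,R_g(\xi)$, where $k(\xi)$ has even coefficients. The admissible pairs are exactly the pairs $(c(\xi),k(\xi))$ with $\xi$ binary and all $R_i(\xi)=0$.

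Let $\rho$ be an even integer exceeding $K+|k(\xi)|$ and every $|R_i(\xi)|$, for all binary $\xi$. Put
$$Q=\rho^{g+1},\qquad v(\xi)=k(\xi)+\sum_{i=1}^g\rho^iR_i(\xi)-Qc(\xi).$$
Let $c,k$ be integers with $|k|\le K$. Successive reduction modulo $\rho$ shows that $cQ+v(\xi)=k$ holds exactly when $k=k(\xi)$, all $R_i(\xi)=0$, and $c=c(\xi)$. The coefficients of $v$ are even. Substituting $\xi_i=(1+\varsigma_i)/2$ therefore gives $v=v_0+\sum_{i\ge1}\varsigma_iv_i$ with integers $v_i$.

Let the first $j_0$ steps be $Q,2Q,4Q,\dots,SQ$. Their signed sums are precisely the numbers $cQ$ in the first claim. Let the remaining steps be $v_0,v_1,\dots$. The paths that take $v_0$ with a plus sign give the admissible pairs. Their negatives are the paths that take it with a minus sign. □

### 3.3. The transport instance

**Theorem 1.** *From the input word, one can compute in polynomial time a piecewise uniform measure $\mu$ on $\mathbb R$, a piecewise uniform measure $B$ on $H$ whose three marginals dominate $\mu$, and a rational $\gamma>0$, such that:*

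1. *if the word is accepted, some measure $0\le\Lambda\le B$ has all three marginals equal to $\mu$;*
2. *if it is rejected, every measure $\Lambda\ge0$ on $\mathbb R^3$ with all three marginals equal to $\mu$ satisfies*
$$\int\min\{1,|t_1+t_2+t_3|\}\,d\Lambda\ge\gamma.$$

Let $Z=\mu(\mathbb R)$. The minimum of $\mathbb E(t_1+t_2+t_3)^2$ over $t_i\sim\mu/Z$ is then zero in the first case and at least $(\gamma/Z)^2$ in the second. Polynomially many bits distinguish these values.

*Proof.* Let $N=2S$ and $M=K+\sum_j|\omega_j|$. Define ranges $M_0=0$, $M_m=K$, and $M_j=M$ otherwise. Define capacities $\kappa_{j_0}=1$, and $\kappa_j=N$ otherwise. Let $\beta_m=0$, and let $\alpha_1,\dots,\alpha_m,\beta_0,\dots,\beta_{m-1}$ be the numbers $10^iM$ for $2\le i\le2m+1$. With $I_j=[-M_j-\frac12,M_j+\frac12]$, let $\mu$ consist of:

- density $\kappa_j$ on $\beta_j+I_j$, for $0\le j\le m$;
- density $\kappa_j$ on $\alpha_j+I_j$, for $1\le j\le m$;
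- mass $\kappa_j(2M_j+1)-N\ge0$ at $-\alpha_j-\beta_j$, for $1\le j\le m$;
- mass $N/2$ at each of $-\beta_{j-1}-\alpha_j\pm\omega_j$, for $1\le j\le m$.

The *mass of an integer* is the $\mu$-measure of the unit interval centered there. We use three kinds of integer triples:
$$\begin{aligned}
\text{idle:}\quad&(\alpha_j-p,\ \beta_j+p,\ -\alpha_j-\beta_j),\\
\text{step:}\quad&(\beta_{j-1}+p,\ \alpha_j-p',\ -\beta_{j-1}-\alpha_j+p'-p),\quad\text{where }p'-p=\pm\omega_j,\\
\text{central:}\quad&\text{three integers in }[-K,K]\text{ whose sum lies in }\{-1,0,1\}.
\end{aligned}$$

Up to order, these include all triples of integers of positive mass whose sum lies in $\{-1,0,1\}$ and is zero if one entry is an atom. To see this, note that each such integer is within $M$ of one of
$$0,\quad\alpha_j,\quad\beta_j,\quad-\alpha_j-\beta_j,\quad-\beta_{j-1}-\alpha_j.$$
In a sum of three of these numbers, each $10^iM$ has a coefficient of absolute value at most three. The sum can be within $3M+1$ of zero only if all these coefficients vanish. This leaves only the listed kinds.

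*Accepted words.* Take a 0–1 solution of (3), and reset $y_0\ge0$ so that $3\sum_ey_e=S$. Give slot $(e,r)$ the demand $y_e$. The slots of each $v\in V$ have total demand one, and the spare slots have total demand $S-|V|$. We can therefore meet all demands by sending one unit from each $s$ along admissible pairs.

Realize these shipments by paths using Lemma 4, and add the negative of each path with the same weight. The total weight is $N$. Each possible value of $p_{j_0}$ carries weight one, and each port $\pm k_{e,r}$ receives weight $y_e$. By symmetry, each sign at each step carries weight $N/2$.

Give a step triple the weight of the paths that use that step. Give the idle triple at $(j,p)$ the weight $\kappa_j$ minus the weight of the paths with $p_j=p$. Give each central triple $\pm(k_{e,1},k_{e,2},k_{e,3})$ the weight $y_e$. The weighted number of occurrences of every integer is now equal to its mass.

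Let $u$ be uniform on $(-\frac12,\frac12)$. Add $(u,-u,0)$ to the idle and step triples. Add
$$\big(u,\ u-\tfrac12\operatorname{sgn}u,\ \tfrac12\operatorname{sgn}u-2u\big)$$
to the central triples. The coordinates of this vector are uniform on $(-\frac12,\frac12)$ and sum to zero. We obtain a measure $\Lambda_0$ on $H$ whose three marginals sum to $\mu$. The sum $\Lambda$ of its three cyclic coordinate permutations has each marginal equal to $\mu$.

The measure $\Lambda_0$ lies on polynomially many lines in $H$, which do not depend on $y$. They are the lines on which $t_3$ is one of the listed atoms, and the four lines $t_1-t_2=\pm4\Theta\pm\frac12$. On each line, $\Lambda_0$ has density at most $N$ with respect to $t_1$.

To form $B$, put density $N$ on these lines, with $t_1$ restricted to the convex hull of the support of $\mu$. Add the image of $\mu$ under $t\mapsto(t,-t,0)$, and sum over cyclic permutations. This measure is computable for every input word, and its marginals dominate $\mu$. For an accepted word, $\Lambda\le B$.

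*Rejected words.* Put $\eta=\eta_0/(11Z)$, $\gamma=\eta^2$ and $\theta=7\eta Z$. Suppose that $\Lambda$ has the required marginals but that the integral is less than $\gamma$.

Discard the points with $|t_1+t_2+t_3|>\eta$, and those with a coordinate within $\eta$ of $\frac12+\mathbb Z$. The discarded measure is at most $\eta+6\eta Z\le\theta$. Round each remaining point to the nearest integer triple. The rounded sum has absolute value less than $3/2$, and less than one if a coordinate is an atom. So, up to order, the triple is idle, step or central.

Weight each triple by one third of the measure rounded to it. The weighted number of occurrences of an integer is at most its mass, and the shortfalls total at most $\theta$.

Regard the step weights as a flow on the nodes $(j,p)$. Regard the occurrences of $k$ in central triples as flow from $(m,k)$ to a sink. For $j\ge1$, the inflow at $(j,p)$ equals $\kappa_j$ minus the idle weight and the shortfall at $\alpha_j-p$. The outflow has the same expression with the shortfall at $\beta_j+p$. The outflow at $(0,0)$ is $N$ minus the shortfall at $\beta_0$. Hence the absolute imbalances, together with the deficit at the source, total at most $\theta$.

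Decompose this acyclic flow. The paths from $(0,0)$ to the sink have total weight at least $N-\theta$. All other flow into the sink has weight at most $\theta$.

These paths use only $N$ nodes in layer $j_0$, each of capacity one. For $v\in V$, the paths through $\pm(2v+1)Q$ in that layer therefore have weight in $[2-\theta,2]$. By Lemma 4, they are exactly the paths that end at ports $\pm k_{e,r}$ with $\sigma(e,r)=v$. So these ports have between $2-\theta$ and $2+\theta$ occurrences in central triples.

No path from $(0,0)$ to the sink ends at a non-port. The central triples that contain a non-port thus have weight at most $\theta$, and they account for at most $2\theta$ port occurrences. By (P), every other central triple belongs to some $e$. Let $2y_e$ be the total weight of those belonging to $e$. Then
$$2-3\theta\ \le\ 2\sum_{(e,r):\ \sigma(e,r)=v}y_e\ \le\ 2+\theta\qquad\text{for }v\in V.$$
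Since $3\theta/2<\eta_0$, this contradicts Lemma 3. □

## 4. General outer-functions

### 4.1. Unbalanced cycles

We first show that an unbalanced cycle of any length contains the cost of Theorem 1.

**Lemma 5.** *Let $C$ be a rational symmetric matrix with zero diagonal whose graph is the cycle $1,2,\dots,k$. Suppose that the product of its edge weights is negative. Then there are a rational diagonal matrix $D$, nonzero rationals $b_1,b_2,b_3$, a rational $\kappa>0$, and nonzero rational linear forms $L_4,\dots,L_k$ such that, for all $T\in\mathbb R^k$,*
$$T^\top(D-C)T\ge\kappa\,(b_1T_1+b_2T_2+b_3T_3)^2.\tag{6}$$
*Equality holds when $T_j=L_j(T_1,T_3)$ for all $j\ge4$.*

*Proof.* For $k=3$, take $\kappa=-c_{12}c_{23}c_{13}$ and $(b_1,b_2,b_3)=(1/c_{23},1/c_{13},1/c_{12})$. The mixed terms in (6) then agree, and $D$ can be chosen to match the squares.

For $k>3$, choose $D_{44},\dots,D_{kk}$ so large that the block $G$ of $D-C$ indexed by $4,\dots,k$ is positive definite. The left side of (6) is minimized over $T_4,\dots,T_k$ at
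$$G^{-1}(c_{34}T_3e_4+c_{k1}T_1e_k).$$
This defines the forms $L_j$. They are nonzero because the inverse of an irreducible positive definite tridiagonal matrix has no zero entry.

Up to multiples of $T_1^2$ and $T_3^2$, the minimum is the quadratic form of a triangle with weights $c_{12}$, $c_{23}$ and
$$c'_{13}=c_{34}(G^{-1})_{4k}\,c_{k1}=\frac{c_{34}c_{45}\cdots c_{k1}}{\det G}.$$
Since $c_{12}c_{23}c'_{13}<0$, the first case applies. □

The remaining vertices of the cycle need marginals that do not depend on the unknown measure $\Lambda$. We obtain them by adding translated copies of $\Lambda$ and $B-\Lambda$.

**Lemma 6.** *Fix nonzero rational linear forms $\ell_1,\dots,\ell_k$ on $H$, with $\ell_i(t)=t_i$ for $i\le3$. From the input word, one can compute in polynomial time a rational $\gamma'>0$ and piecewise uniform probability measures $\nu_1,\dots,\nu_k$ such that:*

1. *each $\nu_i$ has isolated atoms of equal mass at the two distinct ends of its support;*
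2. *if the word is accepted, some random $t\in H$ has $\ell_i(t)\sim\nu_i$ for all $i$;*
3. *if it is rejected, $\mathbb E|t_1+t_2+t_3|\ge\gamma'$ whenever $t_i\sim\nu_i$ for $i\le3$.*

*Proof.* Take $\mu,B,\gamma$ from Theorem 1, and let $R$ bound every $|\ell_i|$ on the support of $B$. Let $\mathcal J$ be the set of indices $j$ such that $\ell_j$ is not a multiple of $\ell_1$, $\ell_2$ or $\ell_3$.

For $j\in\mathcal J$, choose a nonzero rational $v_j\in H$ with $\ell_j(v_j)=0$. Its three coordinates are nonzero. Choose also a rational $v_0\in H$ whose coordinates have distinct absolute values and on which no $\ell_i$ vanishes. Write $v_A=\sum_{j\in A}v_j$, and let $\mathcal V$ consist of $\pm v_0$ and the vectors $v_A$ with $\emptyset\ne A\subseteq\mathcal J$.

Let the lengths of the vectors $v_j$ increase rapidly, with $v_0$ the longest. We can then ensure that
$$|u_i|>3R+1\quad\text{and}\quad|u_i+u'_{i'}|>3R+1\qquad\text{for }u,u'\in\mathcal V\text{ and distinct }i,i'\le3.\tag{7}$$
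Indeed, the longest vector involved makes a nonzero contribution. For $v_j$ with $j\in\mathcal J$, this uses that the sum of two coordinates is minus the third. We can also ensure that $|\ell_i(v_0)|>|\ell_i(v_A)|+R$ for all $i\le k$ and all $A\subseteq\mathcal J$. The ratios of the lengths depend only on the fixed forms.

We now define measures $\mu_i^*$.

- For $i\le3$, sum over $A\subseteq\mathcal J$ the translate by $\ell_i(v_A)$ of $\mu$ if $|A|$ is even, and of $\ell_iB-\mu$ if $|A|$ is odd. Add unit atoms at $\pm\ell_i(v_0)$.
- For $j\in\mathcal J$, sum the translates of $\ell_jB$ by $\ell_j(v_A)$ over $A\subseteq\mathcal J\setminus\{j\}$. Add unit atoms at $\pm\ell_j(v_0)$.
- For any other $j$, write $\ell_j=c\,\ell_i$ with $i\le3$. Take the image of $\mu_i^*$ under multiplication by $c$.

These measures have a common mass $Z^*$. Put $\nu_i=\mu_i^*/Z^*$ and $\gamma'=\gamma/Z^*$. The first claim follows from the choice of $v_0$.

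For an accepted word, translate $\Lambda$ by $v_A$ when $|A|$ is even, and translate $B-\Lambda$ by $v_A$ when $|A|$ is odd. Sum these measures and add unit atoms at $\pm v_0$. The image under each $\ell_i$ is $\mu_i^*$. For $j\in\mathcal J$, this follows by pairing $A$ with $A\cup\{j\}$.

For a rejected word, let $\Lambda^*$ have marginals $\mu_1^*,\mu_2^*,\mu_3^*$. By (7), each of them equals $\mu$ on $[-R,R]$. Also by (7), we have $|t_1+t_2+t_3|>1$ at almost every point that has some, but not all, coordinates in $[-R,R]$.

Restrict $\Lambda^*$ to $[-R,R]^3$. Its three marginals fall short of $\mu$ by a common mass, which is at most the measure of the points just described. Complete the restriction by any coupling of the missing parts. The integral of $\min\{1,|t_1+t_2+t_3|\}$ under the completed measure is at most its integral under $\Lambda^*$. By Theorem 1, it is at least $\gamma$. Dividing by $Z^*$ proves the third claim. □

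### 4.2. The dichotomy

The *Hessian graph* of $\phi$ at a point has an edge $ij$ whenever $i\ne j$ and $\partial_{ij}\phi\ne0$ there. The edge carries the sign of this derivative.

**Theorem 2.** *Let $\phi$ be a rational polynomial whose Hessian graph is unbalanced at some point of $(0,1)^d$. For each language in EXP, one can map a word in polynomial time to an instance and rationals $\Phi_0$ and $\varepsilon>2^{-b}$ such that*
$$\Phi\ge\Phi_0-\varepsilon\quad\text{if the word is accepted},\qquad\Phi\le\Phi_0-3\varepsilon\quad\text{if it is rejected}.$$
*Each $W_i$ is a point or the convex hull of the graph of a concave increasing function. In particular, evaluating $\Phi$ is EXP-hard.*

*Proof.* An unbalanced cycle persists in a neighborhood, so the Hessian graph is unbalanced at a rational interior point $f^0$. Take a shortest unbalanced cycle at $f^0$ and number it $1,\dots,k$. It has no chord, since a chord would split it into two shorter cycles, one of them unbalanced. For $i>k$, let $W_i=\{(0,f_i^0)\}$.

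Apply Lemma 5 to the off-diagonal part $C$ of the Hessian on the cycle. Apply Lemma 6 with $\ell_j(t)=L_j(t_1/b_1,t_3/b_3)$ for $j\ge4$. Consider random vectors $T$ with $b_iT_i\sim\nu_i$ for $i\le3$ and $T_j\sim\nu_j$ for $j\ge4$.

For an accepted word, some such vector has $T^\top(D-C)T=0$ almost surely. For a rejected word, (6) and Jensen's inequality show that every such vector satisfies
$$\mathbb E\,T^\top(D-C)T\ge\Gamma:=\kappa(\gamma')^2.$$

Let $R$ bound all $|T_i|$, and extend $T$ by zeros. Whenever $f^0+\delta T\in[0,1]^d$, Taylor's formula gives
$$\phi(f^0+\delta T)=\psi(T)-\frac{\delta^2}{2}T^\top(D-C)T+\mathrm{err},\qquad|\mathrm{err}|\le c_\phi(\delta R)^3,$$
where $c_\phi$ is a constant and
$$\psi(T)=\phi(f^0)+\delta\sum_{i\le k}\partial_i\phi(f^0)\,T_i+\frac{\delta^2}{2}\sum_{i\le k}\big(\partial_{ii}\phi(f^0)+D_{ii}\big)T_i^2.$$

Choose a rational $\delta>0$ of polynomial length such that $f_i^0\pm\delta R\in[0,1]$ and $c_\phi\delta R^3\le\Gamma/8$. Put $\varepsilon=\delta^2\Gamma/8$, so that $|\mathrm{err}|\le\varepsilon$. Since $\psi$ is separable, $\Phi_0:=\mathbb E\psi(T)$ depends only on the marginals. It is rational and computable in polynomial time.

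By Lemma 2, we can construct $(W_i,w_i)$ whose marginal is the law of $f_i^0+\delta T_i$. Then $\Phi\ge\Phi_0-\varepsilon$ for an accepted word, and $\Phi\le\Phi_0-4\varepsilon+\varepsilon$ for a rejected word. The least positive integer $b$ with $2^{-b}<\varepsilon$ is polynomially bounded. □

**Theorem 3.** *Let $\phi$ be a multilinear function with rational coefficients.*

1. *If $\phi$ is supermodular on $[0,1]^d$ after switching some arguments, then $\Phi$ can be evaluated in polynomial time.*
2. *Otherwise, evaluating $\Phi$ is EXP-hard, and there is a constant $c>0$ such that no deterministic algorithm evaluates $\Phi$ in time $O(2^{L^c})$.*

*In both cases, the concave envelope can be evaluated in polynomial time and $\Phi$ can be evaluated in exponential time.*

*Proof.* All upper bounds are in Proposition 1. Suppose that the Hessian graph is balanced at every interior point. We show that $\phi$ is supermodular after switching.

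Call a point *generic* if every mixed second derivative that is not identically zero is nonzero there. Assume that some $\partial_{ij}\phi$ takes both signs. Join two interior points at which it has opposite signs by changing one coordinate at a time. After a small perturbation, all points in this sequence are generic.

The sign changes at some move, say in coordinate $l$. By multilinearity, $l\notin\{i,j\}$, and $\partial_{il}\phi$ and $\partial_{jl}\phi$ are constant during this move. They are nonzero by genericity, because $\partial_{ijl}\phi$ is not identically zero. So the triangle $ijl$ is unbalanced at one end of the move, a contradiction.

Thus no mixed second derivative changes sign. The Hessian graph at a generic point is balanced. By [8], its vertices split into two classes such that the negative edges are exactly those joining different classes. Switching one class makes all mixed second derivatives nonnegative on the cube, which is supermodularity.

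In the second case of the statement, Theorem 2 therefore applies. By the time hierarchy theorem [9], some language in EXP cannot be decided in time $O(2^n)$ on words of length $n$. Our reduction maps such words to instances of size $O(n^a)$ for a constant $a$. Any positive $c<1/a$ has the stated property. □

**Corollary 1.** *If a rational multilinear $\phi$ is not supermodular after any switching, then no identity $\Phi=\int_0^1g$, with $g$ as in Lemma 1, holds for all instances.*

*Proof.* Such an identity would give a polynomial-time algorithm, contrary to Theorem 3. □

**Example 1.** The product $f_1f_2f_3$ is supermodular on $[0,1]^3$, so its limiting overestimator can be evaluated in polynomial time. Its limiting underestimator corresponds to $\phi=-f_1f_2f_3$, whose Hessian graph at interior points is a triangle with three negative edges. Evaluating this underestimator is EXP-hard, even for concave increasing inner-functions of three separate variables. The convex envelope of the same product can be evaluated in polynomial time. □

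## 5. Conclusions

For a fixed multilinear outer-function and the instances of Section 2.1, supermodularity after switching is necessary and sufficient for polynomial-time evaluation of the limiting composite relaxation. Among multilinear functions, the integral formula of [12] therefore covers every case in which a formula of its kind exists.

The lower bound concerns high precision. By Proposition 1, accuracy $\varepsilon$ is always attainable in time polynomial in $1/\varepsilon$ and the data. Theorem 3 shows that, outside the supermodular case, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$. We have not determined the best exponent $c$. We also leave open the polynomials that are not supermodular after any switching but whose Hessian graph is balanced at every point, such as bivariate polynomials whose mixed derivative changes sign.

## Appendix A: Proof of Lemma 1

With bounded degree and a fixed number of variables, quantifier elimination and cylindrical decomposition take polynomial time [2]. They give a nonzero squarefree integer polynomial $P(\lambda,y)$, of polynomial degree and encoding length, such that $P(\lambda,g(\lambda))=0$. They also give polynomially many algebraic points outside which $g$ is continuous.

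Let $\mathcal Z$ contain these points, $0$, $1$, and all complex zeros of the leading coefficient and the discriminant of $P$ with respect to $y$. Its elements can be approximated to polynomially many bits in polynomial time.

Let $\eta$ be a sufficiently small constant multiple of $2^{-b}/|\mathcal Z|$. Cover $[0,1]$, apart from a set of measure $O(|\mathcal Z|\eta)$, by $O(|\mathcal Z|\log(1/\eta))$ nonoverlapping rational intervals $I$ with
$$\operatorname{dist}(I,\operatorname{Re}\mathcal Z)\ge\max\{\eta,10|I|\}.$$
Since $|g|\le c$, the omitted set contributes at most $2^{-b-1}$ to the integral.

The disk of radius $5|I|$ centered at the midpoint of $I$ has distance at least $\eta/2$ from $\mathcal Z$. So $g|_I$ extends analytically to this disk as a root of $P$. The leading coefficient has modulus at least $(\eta/2)^{\deg P}$ there. Cauchy's bound on roots then gives $|g|\le2^{\mathrm{poly}(L)}$ on the disk.

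By Hermite's remainder formula, interpolation at $n+1$ equally spaced points of $I$ has error at most $2^{\mathrm{poly}(L)}4^{-n}$ on $I$. Errors in the sampled values are amplified by at most $2^n$. Hence a polynomial $n$ and polynomially many bits per sample suffice, and bisection provides the samples. Integrating the interpolants and adding the results evaluates the integral. □
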